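# The price of stratification under Lipschitz structure

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how much can be lost by stratifying when outcomes are known only to be Lipschitz in the covariates. A design selects $N$ units with prescribed inclusion probabilities and is judged by the worst-case variance of the sample total. We prove that some randomly chosen stratification, with one draw per stratum, is minimax up to a factor $C\log^2(2N)$. The constant $C$ is absolute: it depends on neither the metric space, the population size nor the probabilities. Strata may share units, but if the probabilities are at most $1/2$ a pivotal design has the same guarantee and never selects a unit twice. For an experiment with any number of arms of size $N$, the design is a matched-tuples design. The order $\log^2N$ is sharp. We construct populations, with many arms and covariate dimension of order $\log N$, on which assignment by cosets of a random linear code improves on every negatively correlated design by a factor of this order. The construction rests on a dimension-free inequality for functions that are Lipschitz in the maximum norm.

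## 1. Introduction

Grouping similar units and randomizing within the groups is the oldest way of using covariates in a design. It appears as blocking and matching in experiments, as stratified and pivotal sampling in surveys (Deville and Tillé, 1998; Grafström *et al.*, 2012) and as stratified Monte Carlo integration (Haber, 1966). Its usual justification is that nearby units have similar outcomes.

Kallus (2018) expressed this justification as Lipschitz structure. He showed that pairwise matching is the *pure strategy* optimal design for two arms, meaning that it is optimal if nature chooses the outcome function after seeing the assignment. The statistical minimax problem is instead the *mixed strategy* problem, in which nature knows only the law of the assignment (see also Kallus, 2021). For Lipschitz structure he left that problem unsolved.

Existing optimality results restrict either the competing designs or the covariates. Bai (2022) showed that pairing on a known index is optimal among stratified designs. Kapelner *et al.* (2022) proved pairing minimax when the ordering of the mean outcomes is known. Cytrynbaum (2026) obtained the minimax rate over Hölder classes for two equal arms and independent covariates with a density bounded above and below on a cube. He showed that matching attains it in fixed dimension at least three, with constants that depend on the dimension. The classical rate optimality of stratified integration also holds in fixed dimension (Bakhvalov, 1959; Haber, 1966; Kunsch and Rudolf, 2019). Corlay and Pagès (2015) bounded the variance of stratified sampling for Lipschitz functionals by quantization errors.

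None of these results says whether stratification is a good use of Lipschitz structure on an arbitrary population. Such a population may be clustered, high dimensional or a network, and allocation may be very unequal. Designs that balance globally, such as that of Harshaw *et al.* (2024), might then be better by a power of the sample size.

We show that the largest possible advantage of any design over the best stratified design is of order exactly $\log^2N$ in variance (theorems 1 and 3). We also show that the familiar criterion of within-stratum squared distances determines the minimax variance up to a factor of order $\log^2 n$, where $n$ is the population size (theorem 2). Section 2 states the results. Sections 3 and 4 give the steps leading to the upper bound. All proofs are in Appendix A.

## 2. The effect of stratifying

There are $n$ units, with distances $d(i,j)$ between their covariates. Distinct units may be at distance 0. Let
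$$\mathrm{Lip}=\{f\in\mathbb R^n:|f_i-f_j|\le d(i,j)\ \text{for all } i,j\}.$$
Hölder classes are included by replacing $d$ with $d^\alpha$, $0<\alpha\le1$.

Fix $p_1,\dots,p_n>0$ with integer sum $N$. We call $p(B)=\sum_{i\in B}p_i$ the *mass* of $B$. A *design* is a random vector $z$ of non-negative integers with $\sum_i z_i=N$ and $\mathbb E z=p$. It is *without replacement* if $z\in\{0,1\}^n$. Its risk and the minimax variance are
$$R(z)=\max_{f\in\mathrm{Lip}}\operatorname{var}\langle z,f\rangle,\qquad V=\min_z R(z).$$
Allowing repetitions can only reduce $V$, so it strengthens our upper bounds.

In a survey, $\langle z,f\rangle$ is the Horvitz–Thompson estimator of $\sum_i y_i$ when $f_i=y_i/p_i$. In a two-arm experiment with mean outcomes $y_{i1}$ and $y_{i2}$, the error of the Horvitz–Thompson estimator that is due to imbalance is $\langle z-p,f\rangle/n$, where $f_i=y_{i1}/p_i+y_{i2}/(1-p_i)$. In both cases the structural assumption is placed on $f$.

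Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

### 2.1. Stratified and pivotal designs

*Definition 1.* A *stratification* is a list $\mu=(\mu_1,\dots,\mu_N)$ of probability vectors on the units with $\sum_h\mu_h=p$. A *stratified design* chooses a stratification, possibly at random, and then draws one unit from each $\mu_h$ independently.

For general $p$ some units must be divided between strata, and these may be drawn more than once. The method of Deville and Tillé (1998) avoids this.

*Definition 2.* Let $p\in[0,1]^n$. A *pivotal design* starts from $q=p$ and performs duels until $q\in\{0,1\}^n$. A duel takes two fractional coordinates and moves $(q_i,q_j)$ to one of the two end points of the segment $\{(x,y)\in[0,1]^2:x+y=q_i+q_j\}$, with the probabilities that preserve its mean. The choice of the two coordinates may be random and may depend on earlier duels.

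A design is *negatively correlated* if $\operatorname{cov}(z_i,z_j)\le0$ for all $i\ne j$. Stratified designs have this property. So do pivotal designs, because $q_iq_j$ is a supermartingale, and so do complete randomization within blocks and determinantal sampling.

### 2.2. Stratification is nearly minimax

*Theorem 1.* For every $n$, $d$ and $p$, the following statements hold.

(a) Some stratified design has $R(z)\le C\log^2(2N)\,V$.

(b) If $p_i=1/m$ for all $i$, with $m$ an integer, the strata in (a) can be taken to be uniform distributions on disjoint $m$-tuples.

(c) If $p_i\le1/2$ for all $i$, some pivotal design has $R(z)\le C\log^2(2N)\,V$.

The designs in theorem 1 randomize over stratifications. A single stratification suffices if we pay $\log^2 n$ instead. For a pseudometric $\rho$ on the units define
$$W(\rho)=\min_{\mu}\ \min_{o_1,\dots,o_N}\ \sum_{h=1}^N\sum_{i=1}^n\mu_h(i)\,\rho(i,o_h)^2, \tag{2.1}$$
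where $\mu$ is a stratification and the *anchors* $o_h$ are units.

*Theorem 2.* For every $n$, $d$ and $p$, let $z$ be the stratified design that uses a fixed minimizer of (2.1) for $\rho=d$. Then
$$V\le R(z)\le W(d)\le C\log^2(2n)\,V.$$

### 2.3. The factor is sharp

*Theorem 3.* For arbitrarily large $N$ there is a metric space of $n=mN$ units, with $m\ge2$ and $p_i=1/m$, such that

(a) every negatively correlated design has $R(z)\ge cN$, and

(b) there is a random partition into $m$ groups of size $N$ for which the indicator $z^\circ$ of a uniformly chosen group has $R(z^\circ)\le CN/\log^2N$.

In these spaces $\log N\ge c\log n/\log\log n$.

Thus all three parts of theorem 1 are sharp as functions of $N$. The comparison of $R(z)$ with $V$ in theorem 2 is sharp up to a factor of order $(\log\log n)^2$.

The population in theorem 3 is a grid in the torus $\mathbb T^D=(\mathbb R/\mathbb Z)^D$ with the maximum metric, where $D$ is of order $\log N$. Strata are then too large to control the individual coordinates. A coset of a suitable subgroup, by contrast, balances exponentially many Fourier characters exactly. The next inequality controls the remaining characters.

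*Theorem 4.* For every $D$ and every $f:\mathbb T^D\to\mathbb R$ that is 1-Lipschitz in the maximum metric,
$$\sum_{\xi\in\mathbb Z^D}\Big(\sum_{l=1}^D|\xi_l|^{1/2}\Big)^2|\hat f(\xi)|^2\le536 .$$

In particular, interactions of $k$ or more coordinates carry variance $O(k^{-2})$. The usual bound on the squared gradient gives only $O(k^{-1})$.

### 2.4. Experiments and integration

Consider $m\ge2$ arms of size $N$. As in Kallus (2018), the law of the assignment must be invariant under relabelling of the arms. Let $T_k(f)$ be the total of $f$ over arm $k$. His mixed strategy imbalance is
$$M_{\mathrm M}^2=N^{-2}\max_{f\in\mathrm{Lip}}\max_{k\ne k'}\mathbb E\{T_k(f)-T_{k'}(f)\}^2,$$
and $M^2_{\text{M-opt}}$ is its minimum over such designs. A *matched-tuples design* partitions the subjects into $m$-tuples, possibly at random, and permutes the arms uniformly and independently within the tuples.

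*Corollary 1.* For every $m$, $N$ and $d$, some matched-tuples design has
$$M^2_{\mathrm M}\le C\log^2(2N)\,M^2_{\text{M-opt}}.$$
For arbitrarily large $N$ there are $m$ and $d$ for which every matched-tuples design has $M^2_{\mathrm M}\ge c\log^2(N)\,M^2_{\text{M-opt}}$.

Next let $P$ be a Borel probability measure on a compact metric space. An *unbiased equal-weight rule* consists of $N$ random points whose marginal laws average to $P$. It is *stratified* if the points are independent given a possibly random decomposition $P=N^{-1}\sum_h\mu_h$, with the $h$th point having law $\mu_h$. Its risk is the largest variance of the sample mean of a 1-Lipschitz function.

*Corollary 2.* The infimum of the risk over stratified rules is at most $C\log^2(2N)$ times the infimum over all unbiased equal-weight rules.

## 3. Characterizations of the minimax variance

We compare $V$ with $W(\rho)$ in two cases.

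* *Case I:* $\rho(i,j)^2=\mathbb E_\nu(f_i-f_j)^2$ for a distribution $\nu$ on $\{f\in\mathrm{Lip}:f_1=0\}$, and $L=\log_2(4N)$.
* *Case II:* $\rho=d$ and $L=\log_2(4n)$.

In both cases $\rho\le d$ and $L\ge2$.

*Theorem 5.* In either case, $W(\rho)\le CL^2V$.

Two things force a design to have variance. A small region contains a selected unit only occasionally. A well-separated region of non-integer mass cannot contain a constant number of selected units. We first introduce a scale function that lets us measure both effects.

### 3.1. Hubs

Start with $s_i=\infty$ for all $i$. Call a set $B$ *eligible* if $p(B)\ge1/4$ and $\operatorname{diam}_\rho B<\min_{i\in B}s_i$. At step $j$ choose an eligible set $B_j$ of least diameter $t_j$, and replace each $s_i$ by
$$\min\{s_i,\ t_j+L\rho(i,B_j)\}.$$
Stop when no set is eligible. We call $B_1,\dots,B_K$ the *hubs*.

The family of eligible sets only shrinks, so $t_1\le t_2\le\cdots$. From step $j$ onwards $s_i=t_j$ on $B_j$, and no later eligible set meets $B_j$. The hubs are therefore disjoint, and $1\le K\le\min(4N,n)\le 2^L$. The final function $s$ is $L$-Lipschitz for $\rho$, and hence for $d$. Moreover,
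$$p(B)\ge\tfrac14\quad\Longrightarrow\quad\operatorname{diam}_\rho B\ge\min_{i\in B}s_i. \tag{3.1}$$

Assign each unit $i$ to a hub $j(i)$ such that
$$s_i=t_{j(i)}+Lu_i,\qquad u_i=\rho(i,B_{j(i)}),$$
taking $j(i)=j$ on $B_j$. Fix a centre $c_j\in B_j$ for each hub, and put
$$a_j=\sum_{i:\,j(i)=j}p_i,\qquad \kappa_{jl}=\rho(c_j,c_l)^2,\qquad Q=\sum_ip_is_i^2 .$$
Then
$$a_j\ge\tfrac14,\qquad \rho(i,c_{j(i)})\le t_{j(i)}+u_i\le s_i,\qquad \sum_jt_j^2\le4Q. \tag{3.2}$$

### 3.2. Two lower bounds

*Lemma 1.* In either case, $Q\le CL^2V$.

For a set $S$ of hubs write $a(S)=\sum_{j\in S}a_j$. Let $\|x\|_{\mathbb Z}$ be the distance from $x$ to the nearest integer. The hubs *near* unit $i$ form the set
$$\mathcal N_i=\{l:\rho(c_{j(i)},c_l)\le4\rho(i,c_{j(i)})\}.$$

*Lemma 2.* Give each set $S$ of hubs a weight $y_S\ge0$. Let $Y(j,l)$ be the total weight of the sets that contain exactly one of $j$ and $l$. If $\Lambda>0$ and $Y(j,l)\le\Lambda\kappa_{jl}$ for all $j,l$, then
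$$\sum_Sy_S\|a(S)\|_{\mathbb Z}\le C\Lambda LV+3\sum_ip_i\max_{l\in\mathcal N_i}Y(j(i),l).$$

The last term allows for units that lie between hubs. A design could use these units to offset the fluctuation of an integer count.

## 4. Construction of the designs

A real-valued flow $\phi$ on the complete graph of hubs is *rounding* if, at every hub $j$, the sum of $a_j$ and the net inflow is an integer. This integer may be negative. The cost of the flow is
$$\operatorname{cost}(\phi)=\sum_{j<l}|\phi_{jl}|\kappa_{jl}.$$

*Lemma 3.* There is a rounding flow with $\operatorname{cost}(\phi)\le C(Q+L^2V)$.

The flow is routed along a random hierarchy of partitions. A standard hierarchy would multiply the last term of lemma 2 by $L$ and lead to a bound of order $L^3V$. We avoid this by first paying for a small set of edges. The hierarchy can then keep the neighbourhood of each hub intact at all larger scales.

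*Lemma 4.* Every rounding flow satisfies $W(\rho)\le C\{Q+\operatorname{cost}(\phi)\}$.

Lemmas 1, 3 and 4 together prove theorem 5. It remains to remove repetitions. The *support graph* of a stratification is the bipartite graph that joins stratum $h$ to unit $i$ when $\mu_h(i)>0$.

*Lemma 5.* Suppose that $p_i\le1/2$ for all $i$ and that the support graph of $\mu$ is a forest. Then there is a pivotal design such that, for every $f\in\mathbb R^n$,
$$\operatorname{var}\langle z,f\rangle\le80\sum_h\operatorname{var}_{\mu_h}(f).$$

## 5. Concluding remarks

Under Lipschitz structure alone, no design reduces the worst-case standard deviation of the sample total by more than a factor of order $\log N$ relative to the best stratified design. A gain of that order is sometimes available. In our examples, any gain beyond a constant factor requires some units to be positively correlated.

The results have several limits. They keep the estimator and the inclusion probabilities fixed. The constants are large and have not been optimized. The mixture in theorem 1 comes from the minimax theorem, and we give no efficient algorithm for it. Finally, the number of arms in theorem 3 grows with $N$, so we do not claim that corollary 1 is sharp for fixed $m$. Theorem 3 does show that any factor depending on $m$ alone must be at least $c(\log m/\log\log m)^2$ for infinitely many $m$.

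## Appendix A. Proofs

We use the following result of Mendel and Naor (2007, lemma 3.1), which analyses the random partition of Calinescu *et al.* (2005).

*Partition lemma.* Let $\Delta>0$, and let $B(x,t)$ denote closed balls in a finite metric space. There is a random partition into cells of diameter at most $\Delta$ such that, for all $x$ and $0\le t\le\Delta/8$,
$$\mathbb P\{B(x,t)\not\subset\text{the cell of }x\}\le1-\left(\frac{|B(x,\Delta/8)|}{|B(x,\Delta)|}\right)^{16t/\Delta}\le\frac{16t}{\Delta}\ln\frac{|B(x,\Delta)|}{|B(x,\Delta/8)|}.$$

The lemma extends to pseudometrics: raise zero distances between distinct points to $\varepsilon$, and let $\varepsilon\to0$ along a subsequence.

Throughout, $z^*$ denotes a design with $R(z^*)=V$.

### Proof of lemma 1

We partition the units with $s_i>0$ into cells of small mass, keeping many units far from the other cells.

*Layers.* For $\theta\in[0,1)$ divide these units into the layers $\{i:2^{k+\theta}\le s_i<2^{k+1+\theta}\}$, $k\in\mathbb Z$. Call $i$ *central* if the fractional part of $\log_2s_i-\theta$ lies in $[1/4,3/4]$. By averaging, we can fix $\theta$ so that the central units contribute at least $Q/2$ to $Q$. Since $s$ is $L$-Lipschitz, a central unit $i$ is at $d$-distance at least $s_i/(7L)$ from every unit outside its layer.

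Consider a layer $A=\{b\le s_i<2b\}$ and put $w=b/(400L)$. Given a partition of $A$, call a unit *exposed* if its $d$-distance to another cell of $A$ is less than $w$.

*Claim.* The layer $A$ has a partition into cells of mass less than $1/2$ whose exposed units have mass at most $p(A)/16$.

In case II, apply the partition lemma to $A$ with $\Delta=b/2$. By (3.1) each cell has mass less than $1/4$. Each unit is exposed with probability at most $16w\ln(n)/\Delta<1/16$. Some realization therefore satisfies the claim.

In case I we use recursive sparse cuts, as in Leighton and Rao (1999), together with the passage from expansion to concentration of Gromov and Milman (1983).

Let $U\subset A$ have mass at least $1/2$. Write $\operatorname{var}_U$ for variance under $p$ normalized on $U$, and let $v=\mathbb E_\nu\operatorname{var}_U(f)$. Regard each $f_i$ as a point of $L^2(\nu)$, where distances are given by $\rho$. By Markov's inequality, at least half of the mass of $U$ lies within $\sqrt{2v}$ of the mean of these points. Hence (3.1) gives $8v\ge b^2$. So some $f\in\mathrm{Lip}$ has $\operatorname{var}_U(f)\ge b^2/8$. Shift this $f$ to have median 0 on $U$.

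Put $\eta=1/(16L)$ and $T(t)=p\{i\in U:f_i>t\}$. We show that, for $f$ or for $-f$, there is $t\ge0$ with
$$T(t+w)>0,\qquad T(t)-T(t+2w)\le\eta\,T(t+w). \tag{A.1}$$
If not, then for both signs $T(t+2w)\le T(t)/(1+\eta)$ for all $t\ge0$. The fraction of the mass of $U$ on which $|f|>2wk$ is then at most $(1+\eta)^{-k}$. It follows that
$$\operatorname{var}_U(f)\le4w^2\sum_{k\ge0}(2k+1)(1+\eta)^{-k}\le\frac{12w^2}{\eta^2}<\frac{b^2}8,$$
which is a contradiction.

Given (A.1), split off $U'=\{i\in U:f_i>t+w\}$. It is non-empty and $p(U')\le p(U)/2$. Any unit at distance less than $w$ from the opposite side has $t<f_i\le t+2w$. Such units have total mass at most $\eta\,p(U')$.

Start from $A$ and keep splitting until all cells have mass less than $1/2$. A unit belongs to the part $U'$ at most $\log_2(4N)=L$ times, since each such occasion at least halves the mass of its cell. The exposed mass is therefore at most $\eta Lp(A)=p(A)/16$. This proves the claim.

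*Random signs.* Apply the claim in every layer. Let $h_i$ be the $d$-distance from $i$ to the set of all units outside its cell. The exposed units contribute at most $\sum_A4b^2p(A)/16\le Q/4$ to $Q$. A central unit that is not exposed has $h_i\ge s_i/(800L)$. Thus $\sum_ip_ih_i^2\ge cQ/L^2$.

Following Bakhvalov (1959), give each cell $U$ an independent random sign $\varepsilon_U$. Set $G_i=\varepsilon_Uh_i/2$ on $U$, and $G_i=0$ where $s_i=0$. Then $G\in\mathrm{Lip}$. Because the $z_i^*$ are non-negative integers and $p(U)<1/2$,
$$\operatorname{var}\Big(\sum_{i\in U}z_i^*h_i\Big)\ge\sum_{i\in U}p_ih_i^2-\Big(\sum_{i\in U}p_ih_i\Big)^2\ge\frac12\sum_{i\in U}p_ih_i^2 .$$
Averaging $\operatorname{var}\langle z^*,G\rangle\le V$ over the signs gives $V\ge\frac18\sum_ip_ih_i^2\ge cQ/L^2$. □

### Proof of lemma 2

*A random Lipschitz function.* Let $g=(g_S)$ be a standard Gaussian vector, and put
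$$H_j=\sum_{S\ni j}(y_S/\Lambda)^{1/2}g_S .$$
Then $\operatorname{var}(H_j-H_l)\le\kappa_{jl}$. In particular $H_j=H_l$ when $\kappa_{jl}=0$.

Let $M(g)$ be the maximum of $|H_j-H_l|/\rho(c_j,c_l)$ over pairs at positive distance, or 0 if there are none. This is a 1-Lipschitz function of $g$. With $\lambda=1+\{2\ln(2K^2)\}^{1/2}$, a union bound gives $\mathbb P(M>\lambda-1)\le1/2$. Note that $\lambda^2\le CL$.

The cut-off $\chi=\min\{1,(\lambda-M)_+\}$ is 1-Lipschitz, and $\mathbb E\chi^2\ge1/2$. Let $\tilde{\mathbb P}$ have density $\chi^2/\mathbb E\chi^2$ with respect to the law of $g$. Define
$$G_i=\min_l\{H_l+2\lambda\rho(i,c_l)\},$$
and let $l(i,g)$ be the smallest minimizer. For every $g$ we have $G/(2\lambda)\in\mathrm{Lip}$.

Suppose that $\chi>0$, and write $l=l(i,g)$ and $j=j(i)$. Then
$$2\lambda\rho(i,c_l)\le H_j-H_l+2\lambda\rho(i,c_j)\le\lambda\rho(i,c_l)+3\lambda\rho(i,c_j).$$
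Hence $\rho(i,c_l)\le3\rho(i,c_j)$, and so $l(i,g)\in\mathcal N_i$.

*Integration by parts.* Put $\psi_S(i)=\tilde{\mathbb P}\{l(i,g)\in S\}$. For fixed $z$ let $T(g)=\langle z-p,G\rangle$. Each $G_i$ is a minimum of finitely many affine functions of $g$, so
$$\tilde{\mathbb E}\,\frac{\partial T}{\partial g_S}=(y_S/\Lambda)^{1/2}\langle z-p,\psi_S\rangle .$$
For a unit vector $v$, Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$\mathbb E[\chi^2\partial_vT]=\mathbb E[\chi T(\chi\langle v,g\rangle-2\partial_v\chi)]\le3(\mathbb E\chi^2T^2)^{1/2}.$$
Therefore $|\tilde{\mathbb E}\nabla T|^2\le18\,\tilde{\mathbb E}T^2$. Averaging over $z=z^*$ yields
$$\sum_Sy_S\operatorname{var}\langle z^*,\psi_S\rangle\le72\Lambda\lambda^2V. \tag{A.2}$$

*Integrality.* Fix $S$. Put $X=\langle z^*,\psi_S\rangle$ and
$$q_S=\sum_ip_i\,\big|\psi_S(i)-\mathbb I\{j(i)\in S\}\big|.$$
The integer $Z=\sum_{i:\,j(i)\in S}z_i^*$ has mean $a(S)$, and $\mathbb E|X-Z|\le q_S$. Write $\mathbb EX=k+\theta$, with $k$ an integer and $0\le\theta<1$. Since $x(x-1)\ge-\|x\|_{\mathbb Z}$ for all real $x$,
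$$\operatorname{var}X=\theta(1-\theta)+\mathbb E(X-k)(X-k-1)\ge\tfrac12\|\mathbb EX\|_{\mathbb Z}-q_S .$$
Thus $\|a(S)\|_{\mathbb Z}\le2\operatorname{var}X+3q_S$. Finally,
$$\sum_Sy_Sq_S=\sum_ip_i\,\tilde{\mathbb E}\,Y(j(i),l(i,g)).$$
Combining these facts with (A.2) proves the lemma. □

### Proof of lemma 3

Give the edge $jl$ the length $\kappa_{jl}$, and put $r_j=64t_j^2$.

*Prepaid edges.* This step adapts the idea of prize-collecting clustering (Bateni *et al.*, 2011). Choose an edge set $E$ that minimizes
$$\sum_{jl\in E}\kappa_{jl}+4\sum_Ur_U,\qquad r_U=\max_{j\in U}r_j,$$
where $U$ runs over the connected components of $E$, including isolated hubs. Comparison with the empty set, together with (3.2), shows that $E$ has total length at most $CQ$.

Let $\delta_E$ be shortest-path distance when the edges of $E$ are given length 0. For $k\in\mathbb Z$, call an edge *$k$-free* if it has an end point $j$ with $\kappa_{jl}\le r_j\le2^k$. Let $\delta_k$ be shortest-path distance when, instead, the $k$-free edges are given length 0. We claim that
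$$\delta_E\le2\delta_k+2^{k+2}. \tag{A.3}$$

Take a $\delta_k$-shortest path from $j$ to $l$. Contract the components of $E$ and erase loops. Let $\ell$ be the total original length of the remaining edges, so that $\delta_E(j,l)\le\ell$. Let $\Sigma$ be the sum of $\min(r_U,2^k)$ over the components that remain on the path.

Each component meets at most two remaining edges, so
$$\ell\le\delta_k(j,l)+2\Sigma.$$
Adding the remaining edges to $E$ would merge these components. The minimality of $E$ therefore gives
$$\ell\ge4\Big(\sum_Ur_U-\max_Ur_U\Big)\ge4(\Sigma-2^k),$$
where $U$ runs over the same components. The last two displays imply (A.3).

*A random hierarchy.* We follow Fakcharoenphol *et al.* (2004), but use a different pseudometric at each scale. Let $P_k$ be given by the partition lemma for $\delta_k$ with $\Delta=2^k$. For all large $k$ it has a single cell. For all sufficiently negative $k$ its cells are the classes of hubs at distance 0. Let $\Pi_k$ be the common refinement of the $P_{k'}$ with $k'\ge k$.

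For each proper subset $S$ of the hubs put $y_S=\sum_k2^k\,\mathbb P(S\in\Pi_k)$, and give the full set weight 0. Summing a geometric series gives
$$Y(j,l)\le4\sum_k2^k\,\mathbb P(P_k\text{ separates }j\text{ and }l). \tag{A.4}$$

Fix $j$ and $l$. The terms of the sum with $2^k<8\kappa_{jl}$ total at most $16\kappa_{jl}$. Let $b_k$ be the cardinality of the $\delta_k$-ball of radius $2^k$ about $j$. Since $\delta_k$ decreases with $k$, the sequence $b_k$ is non-decreasing. For the same reason, the $\delta_k$-ball of radius $2^{k-3}$ has at least $b_{k-3}$ points. Each remaining term is thus at most $16\kappa_{jl}\ln(b_k/b_{k-3})$. These logarithms sum to at most $3\ln K$. Hence
$$Y(j,l)\le CL\kappa_{jl}. \tag{A.5}$$
If $\kappa_{jl}\le r_j$, then $P_k$ does not separate $j$ and $l$ once $2^k\ge r_j$. For such pairs (A.4) also gives
$$Y(j,l)\le8r_j. \tag{A.6}$$

Now let $j=j(i)$ and $l\in\mathcal N_i$. If $u_i\le t_j$, then $\kappa_{jl}\le r_j$ by (3.2), and (A.6) gives $Y(j,l)\le Cs_i^2$. If $u_i>t_j$, then $\kappa_{jl}\le64u_i^2$, and (A.5) gives $Y(j,l)\le CLu_i^2\le Cs_i^2$. Lemma 2, with $\Lambda=CL$, shows that some realization of the hierarchy satisfies
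$$\sum_k2^k\sum_{S\in\Pi_k}\|a(S)\|_{\mathbb Z}\le C(L^2V+Q). \tag{A.7}$$

*The flow.* Choose a representative hub in each cell. Begin at a level whose cells have diameter 0, and gather the mass of each cell at its representative at no cost.

Then proceed upwards. From the representative of $S\in\Pi_k$, send the signed difference between $a(S)$ and its nearest integer to the representative of the parent cell in $\Pi_{k+1}$. Use a $\delta_E$-shortest path. By (A.3), its length outside $E$ is at most $12\cdot2^k$.

After each level, the representative of each parent cell $S'$ holds $a(S')$ modulo 1, and every other hub holds an integer. The total mass is $N$, so the final flow is rounding. Its cost outside $E$ is at most 12 times the left-hand side of (A.7).

Finally, subtract an integer from the flow on each edge of $E$ so that its absolute value is at most $1/2$. The flow remains rounding, and its cost on $E$ is at most $CQ$. □

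### Proof of lemma 4

Among flows with given net inflows, some flow of minimum cost is supported on a forest. We may therefore assume that $\phi$ has this form. Root each tree. In this proof, lengths are measured by $\rho$.

*Reducing the load at each hub.* Call an edge *heavy* if it carries flow of absolute value at least $1/32$, and *light* otherwise. At each hub $j$, list the children joined to it by light edges in order of decreasing distance. Cut the list into consecutive groups with total absolute flow in $[1/32,1/16)$, followed by a remainder with total less than $1/32$.

In each full group, call the last child the *leader*. Reroute the flow between $j$ and each other member through the leader. Declare the edge from $j$ to the leader heavy, and call the new edges between members and the leader light.

Each new edge is at most twice as long as the edge that it replaces. The squared length of the leader's edge is at most 32 times the original cost of its group. Consequently:

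* the heavy edges form a forest, and their squared lengths sum to at most $32\operatorname{cost}(\phi)$;
* the flow on light edges costs at most $4\operatorname{cost}(\phi)$;
* the light edges at any one hub carry total absolute flow less than $1/8$.

*Moving the mass.* Move the mass $p_i$ of each unit to $c_{j(i)}$. By (3.2), the sum of mass times squared distance is at most $Q$.

Next carry out the flow on the light edges, with each hub sending only mass that it received in the first move. This is possible because $a_j\ge1/4$. Every hub now holds mass at least $1/8$. Since the flow is rounding, each component of the heavy forest holds an integer mass. Here isolated hubs count as components.

*Forming the strata.* We order the hubs of each component by the device of Sekanina (1960). Walk around the tree depth first. Record hubs of even depth at their first visit and hubs of odd depth at their last. Every second step starts at odd depth and has a record at one of its ends. Consecutive records are therefore at most three steps apart. The walk uses each edge twice, so the squared distances between consecutive hubs sum to at most 6 times the sum of the squared edge lengths.

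Lay the masses of the component along an interval in this order, and cut at the integers. Each piece, traced back to the units that supplied its mass, is a stratum. It involves at most nine consecutive hubs, and we anchor it at the centre of the first.

A given consecutive pair of hubs is involved together in at most one stratum. Moving all the mass from the hubs to the anchors therefore costs at most $8\cdot6\cdot32\operatorname{cost}(\phi)$.

Each portion of mass has made at most three moves. The inequality $(x+y+z)^2\le3(x^2+y^2+z^2)$ completes the proof. □

### Proof of lemma 5

Root each tree of the support graph at a stratum. For a unit $x$, let $\alpha_x$ be its mass in its parent stratum. For a non-root stratum $h$ with parent unit $x(h)$, let $\beta_h=\mu_h(x(h))$. Put $\beta_h=0$ at a root. Then
$$\alpha_x+\sum_{h\text{ child of }x}\beta_h=p_x\le\tfrac12,\qquad\sum_{x\text{ child of }h}\alpha_x=1-\beta_h .$$

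*The duels.* We work from the leaves upwards. After the subtree of a unit $x$ has been processed, it contains just one fractional coordinate. This belongs to a random unit $H_x$ and has value $\alpha_x$.

At a stratum $h$, let the units $H_x$ of its children duel until one unit $J_h$ holds their total value $1-\beta_h$. Then $J_h=H_x$ with probability $\alpha_x/(1-\beta_h)$.

At a unit $x$, the initial *holder* is $x$ itself, with value $p_x$. For each child $h$ in turn, the holder duels with $J_h$. If the holder has value $q$, then $\beta_h<q\le1/2$. One contestant receives the value 1. The other becomes the holder, with value $q-\beta_h$. The probability that $J_h$ becomes the holder is
$$\frac{\beta_h}{\beta_h+1-q}\le\gamma_h:=\frac{\beta_h}{\beta_h+1/2}.$$
The last holder is $H_x$.

The values entering each duel are deterministic. The outcomes of the duels are therefore independent of the identities of the contestants.

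*Second moments.* Let $\bar f_h$ be the mean of $f$ under $\mu_h$. Put
$$A=\sum_h\operatorname{var}_{\mu_h}(f),\qquad F_h=(1-\beta_h)\,\mathbb E(f_{J_h}-\bar f_h)^2,\qquad F=\sum_hF_h .$$
For a non-root stratum define
$$E_h=\mathbb E(f_{J_h}-f_{x(h)})^2\le\frac{2F_h}{1-\beta_h}+2(f_{x(h)}-\bar f_h)^2 .$$

If $h$ is a child of $x$, then $\alpha_x+\beta_h\le1/2$. This implies that $\alpha_x\gamma_h/(1-\beta_h)\le1/8$ and $\alpha_x\gamma_h\le\beta_h$. Hence
$$\alpha_x\,\mathbb E(f_{H_x}-f_x)^2\le\sum_{h\text{ child of }x}\{F_h/4+2\beta_h(f_x-\bar f_h)^2\}.$$
Also,
$$F_h\le2\sum_{x\text{ child of }h}\alpha_x\{(f_x-\bar f_h)^2+\mathbb E(f_{H_x}-f_x)^2\}.$$
Summing gives $F\le4A+F/2$, so $F\le8A$. It follows that $\sum_h\beta_hE_h\le2F+2A\le18A$.

The inner product of $f$ with the current vector of values is a martingale, so the variances of its increments add. The duels at stratum $h$ contribute at most $F_h$.

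The duel of $J_h$ with the holder $H$ at $x=x(h)$ contributes
$$\beta_h(1-q)\,\mathbb E(f_{J_h}-f_H)^2\le2\beta_hE_h+2\beta_h\sum_{h'\text{ child of }x}2\beta_{h'}E_{h'} .$$
The $\beta_h$ over the children of $x$ sum to at most $1/2$. These duels therefore contribute at most $4\sum_h\beta_hE_h\le72A$ in all. The total variance is at most $80A$. □

### Proof of theorem 1

The stratifications form a transportation polytope. Consider the game in which the experimenter chooses a vertex $\mu$ of this polytope and nature chooses $f$ in the compact set $\{f\in\mathrm{Lip}:f_1=0\}$. The loss is $\sum_h\operatorname{var}_{\mu_h}(f)$.

Let $\nu$ be a mixed strategy of nature, with pseudometric $\rho$ as in case I. For fixed anchors the objective in (2.1) is linear in $\mu$, so it is minimized at a vertex. For an optimal vertex and its anchors, theorem 5 gives
$$\mathbb E_\nu\sum_h\operatorname{var}_{\mu_h}(f)\le\sum_{h,i}\mu_h(i)\rho(i,o_h)^2=W(\rho)\le C\log^2(2N)\,V.$$
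By the minimax theorem, some distribution on the vertices has expected loss at most $C\log^2(2N)V$ for every $f\in\mathrm{Lip}$. Every stratification gives $z$ the conditional mean $p$. This expected loss is therefore the variance of the resulting stratified design, which proves (a).

If $p_i=1/m$, the matrix $(m\mu_h(i))$ has row sums $m$ and column sums 1. A transportation polytope with integer margins has integer vertices, which proves (b).

Every vertex has a forest as its support graph. Applying lemma 5 to the randomly chosen vertex proves (c). □

### Proof of theorem 2

For $f\in\mathrm{Lip}$ we have $\operatorname{var}_{\mu_h}(f)\le\sum_i\mu_h(i)d(i,o_h)^2$. Hence $V\le R(z)\le W(d)$. The last inequality is case II of theorem 5. □

### Proof of theorem 4

Expectations and probabilities refer to a uniform point $x\in\mathbb T^D$. Let $\Gamma$ be the measure on the vectors $v=te_l$, for $1\le l\le D$ and $|t|\le1$, with density $|t|^{-3/2}$ on each axis. Write $\Delta_vg(x)=g(x+v)-g(x)$.

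For real Lipschitz $g$ we have $\mathbb E|\Delta_{te_l}g|\le|t|\,\mathbb E|\partial_lg|$. Also $\sum_l|\partial_lg|\le\mathrm{lip}(g)$ almost everywhere, where $\mathrm{lip}(g)$ is the Lipschitz constant in the maximum metric. The gradient vanishes almost everywhere on $\{g=0\}$. Hence
$$\mathbb E\int|\Delta_vg|\,d\Gamma(v)\le4\,\mathrm{lip}(g)\,\mathbb P(g\ne0). \tag{A.8}$$

Put $S=\int|\Delta_vf|\,d\Gamma(v)$, so that $\mathbb ES\le4$. We bound $\mathbb ES^2$ by localizing (A.8), in the spirit of the John–Nirenberg inequality. For $h>0$ define
$$\sigma_h(x)=\Gamma\{v:|\Delta_vf(x)|\ge h\},\qquad \tau_h(x)=\int|\Delta_vf(x)|\,\mathbb I\{|\Delta_vf(x)|\le2h\}\,d\Gamma(v).$$

Let $A$ be a non-empty measurable set, and let $A'$ be its open $h/4$-neighbourhood. Put
$$g_0(x)=\{h-4\operatorname{dist}(x,A)\}_+,\qquad g=g_0\exp(\mathrm if/h).$$
The functions $g_0$, $\operatorname{Re}g$ and $\operatorname{Im}g$ vanish outside $A'$. Their Lipschitz constants are at most 4, 5 and 5. If $x\in A$ and $|\Delta_vf(x)|\le2h$, then
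$$\sin(1)\,|\Delta_vf|\le h\,|\exp(\mathrm i\Delta_vf/h)-1|\le|\Delta_vg|+|\Delta_vg_0| .$$
So (A.8) gives $\mathbb E[\tau_h\mathbb I_A]\le67\,\mathbb P(A')$.

Moving $x$ by less than $h/4$ changes every $\Delta_vf(x)$ by less than $h/2$. For $A=\{\sigma_h>\lambda\}$ we therefore have $A'\subset\{\sigma_{h/2}>\lambda\}$. Integrating over $\lambda>0$ gives
$$\mathbb E[\sigma_h\tau_h]\le67\,\mathbb E\sigma_{h/2}.$$

If $|\Delta_{v'}f|\le|\Delta_vf|$, the interval of $h$ defined by $|\Delta_{v'}f|/2\le h\le|\Delta_vf|$ has length at least $|\Delta_vf|/2$. By symmetry in $v$ and $v'$, it follows that $S^2\le4\int_0^\infty\sigma_h\tau_h\,dh$. Since $\int_0^\infty\sigma_{h/2}\,dh=2S$, we obtain
$$\mathbb ES^2\le4\cdot67\cdot2\,\mathbb ES\le2144 .$$

The function $\int\Delta_vf\,d\Gamma(v)$ is bounded in absolute value by $S$. Its Fourier coefficient at $\xi$ is $-\hat f(\xi)\sum_l\omega(\xi_l)$, where for integers $k$
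$$\omega(k)=|k|^{1/2}\int_{-|k|}^{|k|}(1-\cos2\pi t)\,|t|^{-3/2}\,dt\ge2|k|^{1/2}.$$
Parseval's identity completes the proof. □

### Proof of theorem 3

Let $D$ be large, and choose a prime $q$ with $D\le q\le2D$. The units are the $n=q^D$ points of $(q^{-1}\mathbb Z/\mathbb Z)^D\cong\mathbb F_q^D$, with the maximum metric of $\mathbb T^D$.

Let $N=q^k$ be the smallest power of $q$ that is at least $2\cdot14^D$. For large $D$ we have $N\le15^D$ and $k<D$, so $m=n/N\ge2$. Thus $\log N$ is of order $D$, and $D\ge c\log n/\log\log n$.

*Part (a).* Let $z$ be negatively correlated. For distinct units put $w_{xy}=-\operatorname{cov}(z_x,z_y)$, so that $0\le w_{xy}\le m^{-2}$. The sample size is fixed and $z_x$ is an integer with mean $1/m$. Hence
$$\sum_{y\ne x}w_{xy}=\operatorname{var}z_x\ge\frac1{2m},\qquad\operatorname{var}\langle z,f\rangle=\frac12\sum_x\sum_{y\ne x}w_{xy}(f_x-f_y)^2 .$$

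Let $\varepsilon=1/200$. Call $y$ *close* to $x$ if $\sum_l\|x_l-y_l\|_{\mathbb Z}^2\le\varepsilon^2D$. By the exponential Markov inequality, the fraction of units close to $x$ is at most
$$\{e(q^{-1}+\sqrt\pi\,\varepsilon)\}^D\le30^{-D}\le\frac1{4N}$$
for large $D$. The close units therefore receive weight at most $1/(4m)$ from $x$. The other units receive weight at least $1/(4m)$.

Consider the $2D$ functions $\cos(2\pi x_l)/(2\pi)$ and $\sin(2\pi x_l)/(2\pi)$, all of which lie in $\mathrm{Lip}$. If $y$ is not close to $x$, the average of $(f_x-f_y)^2$ over these functions is at least $2\varepsilon^2/\pi^2$. Hence $R(z)\ge N\varepsilon^2/(4\pi^2)$.

*Part (b).* Let $\Xi=\{\xi\in\mathbb Z^D:\sum_l|\xi_l|^{1/2}\le D\}$. Then
$$|\Xi|\le e^D\Big(\sum_{t\in\mathbb Z}e^{-|t|^{1/2}}\Big)^D\le(5e)^D\le14^D .$$
Let $\bar\Xi$ be the reduction of $\Xi$ modulo $q$.

Take $f\in\mathrm{Lip}$ and extend it to a 1-Lipschitz function on $\mathbb T^D$. For $u\in[0,1/q)^D$, let $f^u(x)=f(x+u)$ on the grid. Write $\tilde f^u(\eta)$ for its normalized discrete Fourier coefficients. For uniform $u$, orthogonality gives
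$$\mathbb E_u|\tilde f^u(\eta)|^2=\sum_{\xi\equiv\eta\ (\mathrm{mod}\ q)}|\hat f(\xi)|^2 .$$
Since $|f^u-f^0|\le1/q$, theorem 4 implies that
$$\sum_{\eta\notin\bar\Xi}|\tilde f^0(\eta)|^2\le\frac{2\cdot536}{D^2}+\frac2{q^2}\le\frac{1074}{D^2}. \tag{A.9}$$

We now choose a subgroup by rejection, as is done for randomized lattice rules (Kritzer *et al.*, 2019). Let $H$ be a uniformly random $k$-dimensional subspace of $\mathbb F_q^D$. Each non-zero $\eta$ lies in $H^\perp$ with probability at most $1/N$. The event $H^\perp\cap\bar\Xi=\{0\}$ therefore has probability at least $1/2$. Condition on this event. Each non-zero $\eta$ then lies in $H^\perp$ with probability at most $2/N$.

Partition the units into the $m$ cosets of $H$. Given $H$, the total of $f$ over a uniformly chosen coset has mean $\langle p,f\rangle$ and variance
$$N^2\sum_{\eta\in H^\perp\setminus\{0\}}|\tilde f^0(\eta)|^2 .$$
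Averaging over $H$ and using (A.9) gives $R(z^\circ)\le2148N/D^2\le CN/\log^2N$. □

### Proof of corollary 1

The totals $T_1(f),\dots,T_m(f)$ are exchangeable and have a constant sum. Hence
$$M_{\mathrm M}^2=\frac{2m}{(m-1)N^2}\,R(z),$$
where $z$ is the indicator of the first arm. Under a matched-tuples design, $z$ is the stratified design whose strata are the tuples. The first assertion now follows from theorem 1(b).

For the second, use the space of theorem 3 and label the $m$ cosets by a uniformly random permutation of the arms. □

### Proof of corollary 2

Partition the space into finitely many Borel cells of diameter at most $\varepsilon$, and discard the null cells. Take one point from each remaining cell as a unit, with $p_i$ equal to $N$ times the probability of the cell.

Replacing sample points by these units turns any unbiased equal-weight rule into a design. It changes the total of a 1-Lipschitz function by at most $N\varepsilon$. Every 1-Lipschitz function on the units extends to the whole space with the same constant. Conversely, a stratified design lifts to a stratified rule by sampling from $P$ conditioned on each selected cell.

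Each passage increases the worst-case standard deviation of the total by at most $N\varepsilon$. Apply theorem 1(a), whose constant does not depend on the number of cells, and let $\varepsilon\to0$. □
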